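# Sharper regret bounds for linear ensemble sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear ensemble sampling (ES) on a fixed action set, with Gaussian perturbations that are never redrawn. At a constant confidence level and with a suitable constant noise scale, an ensemble of $O(d\log(d\log n))$ models has regret
$$O\Big(d\log(d\log n)\sqrt{n\min\{d,\log(2dK)\}}\Big),$$
where $K$ is the number of actions or, for infinite sets, a covering number. Janz, Akhavan and Szepesvári proved a bound of order $d^{3/2}\sqrt n\log^{3/2}n$ using $\Theta(d\log n)$ models. Our result replaces one factor $\sqrt d$ in their bound by $\sqrt{\log(2dK)}$, and lowers the dependence on the horizon to $\sqrt n\log\log n$ for every action set. We also show that $\Omega(\log\log n)$ models are necessary. The proof confines the design matrix to a neighbourhood of a deterministic sequence, and expresses its inverse as an average of matrices with short descriptions.

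## 1 Introduction

Ensemble sampling (Lu and Van Roy, 2017) explores by fitting $m$ models to differently perturbed copies of the data and following a randomly chosen one in each round. A perturbation is drawn once and then kept, so the models can be trained incrementally. This persistence is also what makes the method hard to analyse, because the perturbations influence the data to which they are later applied. We consider ES in $d$-dimensional stochastic linear bandits with a fixed action set and horizon $n$.

The usual benchmark is Thompson sampling (TS). Its regret is $\tilde O(d^{3/2}\sqrt n)$ in general and $\tilde O(d\sqrt{n\log K})$ with $K$ actions (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). After work by Janz, Litvak and Szepesvári (2024) and Lee and Oh (2024), Janz, Akhavan and Szepesvári (2026) showed that ES attains the first of these rates with $m=\Theta(d\log n)$. Their bound does not improve when there are few actions.

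Hwang and Oh (2026) obtained both rates with $m=\Theta(d\log d+d\log\log n)$ by changing the algorithm. Whenever the design matrix has grown appreciably, they discard the accumulated perturbations and draw new ones with the current design matrix as covariance. They identify persistence as the main obstacle to the finite-action rate. Other variants also bring in fresh randomness. Ensemble++ (Li et al., 2024) acts on a new random combination of its models in each round. The algorithms of Gopalan (2026), which attain the minimax expected regret $O(d\sqrt n)$, keep no ensemble and draw a new Gaussian parameter in each round.

*We prove that ES with persistent perturbations attains the finite-action rate, extend this rate to infinite sets of small metric entropy, and show that on every fixed action set the powers of $\log n$ in the regret can be replaced by a single factor $\log(d\log n)$.* The ensemble is of the same order as that of Hwang and Oh, with no redrawing. Table 1 summarises the comparison.

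**Table 1.** Frequentist guarantees for ES at constant confidence and regularisation. The notation $\tilde O$ hides powers of $\log n$.

| Paper | Regret bound | Ensemble size | Notes |
|---|---|---|---|
| Janz et al. (2024) | $\tilde O(d^{5/2}\sqrt n)$ | $d\log n$ | random sign flips |
| Lee and Oh (2024) | $\tilde O(d^{3/2}\sqrt n)$ | $K\log n$ | finitely many actions |
| Janz et al. (2026) | $d^{3/2}\sqrt n\log^{3/2}n$ | $d\log n$ | |
| Hwang and Oh (2026) | $\tilde O(d\sqrt{n\min\{d,\log K\}})$ | $d\log(d\log n)$ | perturbations redrawn; action sets may change |
| this paper | $d\log(d\log n)\sqrt{n\min\{d,\log(2dK)\}}$ | $d\log(d\log n)$ | $K$ may be a covering number |

**Technical contributions.** The perturbation of model $j$ at an action $x$ is proportional to $\langle V_t^{-1}x,S_t^j\rangle$, where $V_t$ is the design matrix and $S_t^j$ is a martingale. The direction $V_t^{-1}x$ depends on the martingale, so even a single action calls for a bound that is uniform over directions. We reduce the cost of this uniformity in two ways.

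First, we show that ES keeps $V_t$ within a factor polynomial in $d\log n$ of a deterministic matrix. Hwang and Oh observed that smaller nets suffice while design matrices stay comparable, and they enforce comparability by redrawing. On a fixed action set, it turns out that the algorithm provides enough comparability by itself. This fact shrinks the ensemble, the confidence radius and the elliptical potential all at once.

Second, we bound the largest perturbation over the actions. Each $V_t$ is approximated within a constant factor by a matrix built from $O(d\log d)$ actions, and such matrices are few enough for a union bound. The approximation error, however, would still cost a factor $\sqrt d$. We avoid it by representing $V_t^{-1}$ exactly as a series of expectations of products of sparse matrices. The quantity to be bounded is convex in $V_t^{-1}$, so it suffices to control these products.

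**Proof insight and outlook.** The first step is a coarse, finite-time relative of the stability condition of Lai and Wei (1982); for the limiting behaviour of LinUCB designs, see Fan et al. (2025) and Liu et al. (2026). Coarse control is enough here, since only the logarithm of the comparison factor matters.

The second step is in the spirit of Maurey's empirical method (Pisier, 1981) and of the unbiased inverses of Dereziński and Warmuth (2018). It uses leverage score sampling (Spielman and Srivastava, 2011) and the randomised Neumann series of Agarwal et al. (2017). These devices appear only in the analysis. The whole argument takes place in discrete time, with a supermartingale doing the work of the Brownian embedding of Janz et al. (2026).

## 2 Notation and problem setting

We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. We put $\|u\|_V^2=u^\top Vu$, use $\preceq$ for the positive semidefinite order, and denote the standard basis by $e_1,\dots,e_d$. The letter $C$ stands for a universal constant that may change between occurrences.

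**Linear bandits.** An instance consists of a closed subset $\mathcal X$ of the unit ball of $\mathbb R^d$ and an unknown $\theta_\star$ with $\|\theta_\star\|\le1$. To exclude a trivial case, we assume that $\mathcal X$ contains a nonzero vector. In round $t$ the learner plays $X_t\in\mathcal X$ and observes $Y_t=\langle X_t,\theta_\star\rangle+\eta_t$. The noise $\eta_t$ is $1$-subgaussian conditionally on $X_t$ and on everything generated before it, including the learner's randomness.

Fix a maximiser $x_\star$ of $\langle x,\theta_\star\rangle$ over $\mathcal X$. The gap of an action and the regret are
$$\Delta(x)=\langle x_\star-x,\theta_\star\rangle\in[0,2],\qquad R_t=\sum_{s=1}^t\Delta(X_s).$$

**Complexity parameters.** Fix $n\ge2$ and $\delta\in(0,1/2)$, and set
$$\ell=\log(2n/\delta),\qquad \Lambda=d\ell,\qquad D=d\log\Lambda+\log(1/\delta).$$
Then $\ell>2$ and $\Lambda>2d$. The inequality $d\log(1+y)\le d\log d+y$, valid for $y\ge0$, gives
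$$D\le 2d\log d+d\log\log(2n)+2\log(1/\delta).$$

Let $K$ be the least size of a set $\mathcal U$ of unit vectors such that, for every nonzero $x\in\mathcal X$, the vector $x/\|x\|$ lies within distance $1/(8n\sqrt d)$ of $\mathcal U$. In particular, $K\le|\mathcal X|$. Put
$$\kappa=\min\{d,\log(2dK)\}.$$

## 3 Ensemble sampling

**Algorithm description.** The inputs are an ensemble size $m$, a regularisation parameter $\lambda\ge1$ and a noise scale $(\sigma_t)_{t\ge0}$.

> **Algorithm 1 (Gaussian linear ensemble sampling).**
> Draw independent $\zeta^1,\dots,\zeta^m\sim\mathcal N(0,I_d)$. For $t\ge0$ and $j\in[m]$, maintain
> $$V_t=\lambda I+\sum_{s\le t}X_sX_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}X_sY_s,\qquad S_t^j=\sqrt\lambda\,\zeta^j+\sum_{s\le t}X_s\xi_s^j.$$
> In round $t=1,2,\dots$:
> 1. Draw $J_t$ uniformly from $[m]$ and let $\theta_t=\hat\theta_{t-1}+\sigma_{t-1}V_{t-1}^{-1}S_{t-1}^{J_t}$.
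> 2. Play $X_t\in\arg\max_{x\in\mathcal X}\langle x,\theta_t\rangle$ and observe $Y_t$.
> 3. Draw $\xi_t=(\xi_t^1,\dots,\xi_t^m)\sim\mathcal N(0,I_m)$.

Every draw is independent of all that precedes it, and ties are broken by any measurable rule. Let $\mathcal F_t$ be the history at the end of round $t$, with $\mathcal F_0$ generated by $\zeta^1,\dots,\zeta^m$. We require $\sigma_t$ to be $\mathcal F_t$-measurable and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

**Noise scale.** The scale should exceed the estimation error by a constant factor. The usual bound on this error involves
$$\beta_t=\sqrt\lambda+\sqrt{2\log(1/\delta)+\log(\det V_t/\lambda^d)}.$$

**Lemma 1** (Abbasi-Yadkori et al., 2011, Theorems 1 and 2).

*(a) Let $U_0$ be a deterministic positive definite matrix, let $U_t=U_0+\sum_{s\le t}X_sX_s^\top$, and let $r>0$. With probability at least $1-e^{-r}$, for all $t\ge0$,*
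$$\Big\|\sum_{s\le t}X_s\eta_s\Big\|_{U_t^{-1}}^2\le2r+\log\frac{\det U_t}{\det U_0}.$$

*(b) With probability at least $1-\delta$, $\|\hat\theta_t-\theta_\star\|_{V_t}\le\beta_t$ for all $t\ge0$.*

We will show that, on data collected by ES, another valid radius is
$$\rho=\sqrt\lambda+13\sqrt D.$$
Call a noise scale *admissible* if there is a deterministic $\sigma>0$ such that, almost surely, for $0\le t<n$,
$$\sigma_t\ge8\min\{\beta_t,\rho\}\qquad\text{and}\qquad\sigma\le\sigma_t\le\Lambda\sigma.$$
The constant scale $\sigma_t=8\rho$ is admissible. So are $8\min\{\beta_t,\rho\}$ and the scale $40\beta_t$ of Janz et al. (2026), because $2\le\beta_0\le\beta_t\le\beta_0+\sqrt\Lambda\le\Lambda\beta_0$.

**Computational complexity.** Only the selected parameter has to be formed. A round therefore takes $O(d^2+md)$ arithmetic operations and one linear maximisation. The algorithm does not need to know $K$.

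**Current state of the art.** For $n\ge\max\{2,d\}$, $\lambda\ge80$, $\sigma_t=40\beta_t$ and $m\ge2000d\log(n/\delta)$, Janz et al. (2026) prove that, with probability at least $1-4\delta$,
$$R_n\le C\beta_{n-1}\sqrt{d\log\frac n\delta}\left(\sqrt{dn\log\Big(1+\frac n{d\lambda}\Big)}+\sqrt{\Big(\frac n\lambda+1\Big)\log\frac{\sqrt{n/\lambda+1}}\delta}\right).\tag{1}$$
The bounds of Hwang and Oh (2026) concern the algorithm with redrawing. They are stated up to logarithmic factors and use a noise scale of order $\sqrt{d\log n}$.

## 4 Results

**Theorem 2** (Regret bound for Algorithm 1). *Let $n\ge2$, $\delta\in(0,1/2)$, $\lambda\ge1$ and $m\ge40000D$, and let the noise scale be admissible. On every instance, with probability at least $1-2\delta$, for all $t\in[n]$,*
$$R_t\le C\Big(\max_{s<t}\sigma_s\Big)\sqrt{\kappa Dt}.$$
*In particular, if $\lambda=1$ and $\sigma_t=8\rho$, then with the same probability*
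$$R_n\le C\big(d\log(d\ell)+\log(1/\delta)\big)\sqrt{n\min\{d,\log(2dK)\}}.$$

**Theorem 3** (Lower bound on the ensemble size). *Let $n\ge4$, $\mathcal X=\{0,e_1\}$, $\theta_\star=n^{-1/4}e_1$ and $\eta_t=0$. Run Algorithm 1 with any $m$, any $\lambda\ge1$ and any noise scale satisfying $\sigma_t\ge1$. If $k_0$ is a positive integer with $\lceil\lambda\rceil(4m)^{k_0}\le\sqrt n$, then*
$$\mathbb P\big(R_n\ge n^{3/4}/2\big)\ge\tfrac12\big(1-\exp(-k_0e^{-7m})\big).$$

Theorem 3 is proved in Appendix E. If $\lambda$ is fixed, $m\le\frac18\log\log n$ and $k_0$ is as large as allowed, its right-hand side tends to $1/2$. Thus, for fixed $d$ and $\delta<1/4$, the ensemble size in Theorem 2 has the optimal order in $n$.

We make three remarks on Theorem 2.

First, it covers the tuning of Janz et al. (2026), for which it gives $R_n\le C\beta_{n-1}\sqrt{\kappa Dn}$. When $n\ge d\lambda$ we have $\kappa\le d$ and $D\le Cd\log(n/\delta)$. Hence neither the regret nor the ensemble size is of larger order than in (1). Using the scale $8\rho$ then removes the $\sqrt{\log n}$ contained in $\beta_{n-1}$.

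Second, the gain in $d$ is polynomial on small action sets. With polynomially many actions and constant $\delta$, the regret is $O(d\log(d\log n)\sqrt{n\log(2d)})$. There is also a gain on some infinite sets. If every action has at most $s$ nonzero coordinates, then $K\le d^s(1+16n\sqrt d)^s$, and the regret is $\tilde O(d\sqrt{sn})$.

Third, the theorem needs the action set to be fixed, as it is in Janz et al. (2026). For sets with $\log K\ge d$, the power of $d$ remains $3/2$. We have not optimised the constants.

## 5 Proof of Theorem 2

We state four intermediate results and then combine them. Their full proofs are in the appendix. Define
$$w_t(x)=\|x\|_{V_{t-1}^{-1}},\qquad q_t=\mathbb E_t[w_t(X_t)^2],\qquad \Gamma_t^2=\frac1m\sum_{j=1}^m\ \sup_{x\in\mathcal X\setminus\{0\}}\frac{\langle x,V_{t-1}^{-1}S_{t-1}^j\rangle^2}{w_t(x)^2}.$$
We have $w_s(X_s)\le1$ and $\det V_s=(1+w_s(X_s)^2)\det V_{s-1}$. Since $y\le2\log(1+y)$ on $[0,1]$, this gives the elliptical potential bound
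$$\sum_{s=a}^bw_s(X_s)^2\le2\log\frac{\det V_b}{\det V_{a-1}}\le2\Lambda,\qquad1\le a\le b\le n.\tag{2}$$

Say that the ensemble is *spread at time $t$* if, for all $u\in\mathbb R^d$,
$$\frac1m\sum_{j=1}^m\langle u,S_t^j\rangle_+\ge\frac14\|u\|_{V_t}\qquad\text{and}\qquad\frac1m\sum_{j=1}^m\langle u,S_t^j\rangle^2\le4\|u\|_{V_t}^2.\tag{3}$$
Round $t$ is *good* if the ensemble is spread at time $t-1$ and $\|\hat\theta_{t-1}-\theta_\star\|_{V_{t-1}}\le\sigma_{t-1}/8$. This is an $\mathcal F_{t-1}$-measurable event.

The first lemma adapts the optimism argument of Abeille and Lazaric (2017) and Janz et al. (2024), with averaged positive parts in place of exceedance frequencies.

**Lemma 4** (Spread controls regret). *In a good round $t$, we have $\Gamma_t^2\le\frac1m\sum_j\|S_{t-1}^j\|_{V_{t-1}^{-1}}^2\le4d$, and*
$$\sup_{x\in\mathcal X}\Big\{\frac{\sigma_{t-1}}8w_t(x)-\Delta(x)\Big\}\le\sigma_{t-1}(1+\Gamma_t)\sqrt{q_t},\tag{4}$$
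$$\mathbb E_t\Delta(X_t)\le18\,\sigma_{t-1}(1+\Gamma_t)\sqrt{q_t}.\tag{5}$$

**Concentration near a deterministic matrix.** As long as $V_t$ is comparable to a matrix fixed in advance, both the ensemble and the estimator obey bounds that do not involve the horizon.

**Proposition 5** (Local spread). *Let $H$ be a deterministic positive definite matrix, $A\ge1$, $r>0$ and $m\ge800(r+d\log(1+800A))$. With probability at least $1-3e^{-r}$, at every time $t\ge0$ with $A^{-1}H\preceq V_t\preceq AH$, the ensemble is spread and*
$$\|\hat\theta_t-\theta_\star\|_{V_t}\le\sqrt\lambda+\sqrt{4r+2d\log(2A^2)}.$$

**Confining the design matrix.** Let $g(x)=8\Delta(x)/\sigma$, with $\sigma$ from the definition of admissibility. By time $t$, one expects the learner to know the reward of $x$ about as well as if it had played $x$ some $\min\{t,g(x)^{-2}\}$ times. This suggests comparing $\|\cdot\|_{V_t}$ with the deterministic norm $N_t$ defined by
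$$N_t(u)^2=\lambda\|u\|^2+\sup_{x\in\mathcal X}\frac{\langle x,u\rangle^2}{1/t+g(x)^2}.$$
By John's theorem (John, 1948), for each $k\ge0$ there is a deterministic positive definite $H_k$ such that
$$\|u\|_{H_k}^2\le N_{2^k}(u)^2\le d\,\|u\|_{H_k}^2\qquad\text{for all }u.\tag{6}$$
Call round $t$ *confined* if
$$\Lambda^{-33}H_k\preceq V_{t-1}\preceq\Lambda^{33}H_k,\qquad k=\lfloor\log_2t\rfloor.$$

**Lemma 6** (Good rounds confine the design). *Round $1$ is confined. Let $1\le t<n$, and suppose that rounds $1,\dots,t$ are good, that $\sum_{s\le t}q_s\le8\Lambda$, and that $\|S_{s-1}^{J_s}\|_{V_{s-1}^{-1}}\le4\sqrt\Lambda$ for all $s\le t$. Then round $t+1$ is confined.*

**Perturbations on small action sets.** From now on in this section, let $r=\log(10\ell/\delta)$. Using $e^\ell\ge e\ell$ and $D\ge2\log2$, one checks that
$$r\le2\ell\qquad\text{and}\qquad r\le3D.\tag{7}$$

**Proposition 7** (Largest perturbation over the actions). *If $m\ge D$, then with probability at least $1-e^{-r}$, every good round $t\in[n]$ satisfies $\Gamma_t\le C\sqrt{\log(2dK)}$.*

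**Putting things together.** We repeatedly use Ville's inequality: a nonnegative supermartingale $(Q_t)$ satisfies $\mathbb P(\sup_tQ_t\ge c)\le\mathbb EQ_0/c$ for every $c>0$.

*Proof of Theorem 2.* Put $A=\Lambda^{33}$. Since $\Lambda>2$, we have $1+800A\le\Lambda^{43}$ and $2A^2\le\Lambda^{67}$. By (7),
$$800\big(r+d\log(1+800A)\big)\le36800D\le m,\qquad 4r+2d\log(2A^2)\le146D.$$
So Proposition 5 applies with these $A$ and $r$, and its radius is at most $\rho$.

*Step 1: the events.* Let $k$ range over $0,\dots,\lfloor\log_2n\rfloor$, which is at most $2\ell$ values. We work on the intersection of the following events.

1. The conclusion of Lemma 1(b) holds. This fails with probability at most $\delta$.
2. The conclusion of Proposition 5 holds for every $H_k$. This fails with probability at most $6\ell e^{-r}$.
3. For every $k$ and every $b\ge2^k$,
$$\sum_{s=2^k}^bq_s\le2\sum_{s=2^k}^bw_s(X_s)^2+2r.$$
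A variable $Z\in[0,1]$ satisfies $\mathbb E_se^{-Z}\le e^{-\mathbb E_sZ/2}$. Taking $Z=w_s(X_s)^2$, Ville's inequality bounds the failure probability by $2\ell e^{-r}$.
4. For every $t$, $R_t\le2\sum_{s\le t}\mathbb E_s\Delta(X_s)+2r$. Here we use $\mathbb E_se^Z\le e^{2\mathbb E_sZ}$ with $Z=\Delta(X_s)/2\in[0,1]$. The failure probability is at most $e^{-r}$.
5. For every $s\in[n]$, $\|S_{s-1}^{J_s}\|_{V_{s-1}^{-1}}\le4\sqrt\Lambda$. By Lemma 8(b) in Appendix B, this fails with probability at most $e^{-2\ell}\le e^{-r}$.
6. The conclusion of Proposition 7 holds. This fails with probability at most $e^{-r}$.

The total failure probability is at most $\delta+(8\ell+3)e^{-r}\le2\delta$.

*Step 2: all rounds are confined and good.* By events 1 and 2, in a confined round $t$ the ensemble is spread at time $t-1$ and
$$\|\hat\theta_{t-1}-\theta_\star\|_{V_{t-1}}\le\min\{\beta_{t-1},\rho\}\le\sigma_{t-1}/8.$$
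Thus confined rounds are good. Event 3 with $k=0$, together with (2) and (7), gives $\sum_{s\le n}q_s\le4\Lambda+4\ell\le8\Lambda$. By event 5, Lemma 6 and induction, every round in $[n]$ is confined and good.

*Step 3: summing over dyadic blocks.* Fix $t\in[n]$ and $k\le\log_2t$, and let $b=\min\{t,2^{k+1}-1\}$. Rounds $b$ and $2^k$ are both confined, so
$$V_b\preceq2V_{b-1}\preceq2AH_k\preceq2A^2V_{2^k-1}.$$
By event 3 and (2),
$$\sum_{s=2^k}^bq_s\le4d\log(2A^2)+2r\le274D.$$
Applying the Cauchy–Schwarz inequality within each block gives
$$\sum_{s\le t}\sqrt{q_s}\le\sum_{k\le\log_2t}\sqrt{274\cdot2^kD}\le57\sqrt{Dt}.$$

Lemma 4 and event 6 give $1+\Gamma_s\le C\sqrt\kappa$. By (5) and event 4,
$$R_t\le C\Big(\max_{s<t}\sigma_s\Big)\sqrt{\kappa Dt}+2r.$$
Since also $R_t\le2t$, the last term may be replaced by $2\min\{r,t\}\le2\sqrt{3Dt}$. This is absorbed into the first term, because $\sigma_0\sqrt\kappa\ge1$. The second claim follows from $\rho\le14\sqrt D$ when $\lambda=1$. ∎

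## 6 Conclusions

On a fixed action set, ES does not need to redraw its perturbations to reach the finite-action rate of Thompson sampling. At constant confidence, $O(d\log(d\log n))$ models suffice, and the regret bound depends on the horizon as $\sqrt n\log\log n$.

Two questions remain. Theorem 3 and the bound $m>d/2$ of Janz et al. (2026) show that $\Omega(d+\log\log n)$ models are needed, and we do not know whether that many are enough. We also do not know whether the factor $\log(d\log n)$ in the regret can be removed. Both questions concern how tightly the design matrix is confined, and Lemma 6 makes no attempt to be sharp.

## Organisation of the appendix

Appendix A treats a single round. Appendix B develops the martingale inequalities and proves Proposition 5. Appendix C confines the design matrix, and Appendix D bounds $\Gamma_t$. Appendix E, which is independent of the rest, proves the lower bound.

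## A From spread to regret control (proof of Lemma 4)

Write $V=V_{t-1}$, $S^j=S_{t-1}^j$, $w=w_t$ and $z_j(x)=\langle V^{-1}x,S^j\rangle$. By the Cauchy–Schwarz inequality, $|z_j(x)|\le w(x)\|S^j\|_{V^{-1}}$. Summing the second inequality in (3) over $u=V^{-1/2}e_i$, $i\in[d]$, gives $\frac1m\sum_j\|S^j\|_{V^{-1}}^2\le4d$. This proves the first claim.

Taking $u=V^{-1}x$ in (3), we obtain
$$\frac1m\sum_jz_j(x)_+\ge\frac{w(x)}4,\qquad\frac1m\sum_j|z_j(x)|\le2w(x).\tag{8}$$
Since the round is good,
$$\big|\langle x,\theta_t-\theta_\star\rangle-\sigma_{t-1}z_{J_t}(x)\big|\le\sigma_{t-1}w(x)/8.\tag{9}$$

Let $G=\langle X_t,\theta_t-\theta_\star\rangle_+$. For $x\in\mathcal X$, we have $\langle X_t,\theta_t\rangle\ge\langle x,\theta_t\rangle$ and $\langle X_t,\theta_\star\rangle\le\langle x_\star,\theta_\star\rangle$. Hence
$$\langle X_t,\theta_t-\theta_\star\rangle\ge\langle x,\theta_t-\theta_\star\rangle-\Delta(x)\ge\sigma_{t-1}z_{J_t}(x)-\sigma_{t-1}w(x)/8-\Delta(x).$$
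Take positive parts, use $(a-b)_+\ge a_+-b$ for $b\ge0$, and average over $J_t$. By (8),
$$\mathbb E_tG\ge\sigma_{t-1}w(x)/8-\Delta(x).\tag{10}$$
In the other direction, (9) gives
$$G\le\sigma_{t-1}w(X_t)\Big(1+\sup_{x\in\mathcal X\setminus\{0\}}\frac{|z_{J_t}(x)|}{w(x)}\Big).$$
By the Cauchy–Schwarz inequality, $\mathbb E_tG\le\sigma_{t-1}(1+\Gamma_t)\sqrt{q_t}$. Together with (10), this proves (4).

Finally, $\langle x_\star,\theta_t\rangle\le\langle X_t,\theta_t\rangle$ implies
$$\Delta(X_t)\le\langle x_\star,\theta_\star-\theta_t\rangle+\langle X_t,\theta_t-\theta_\star\rangle.\tag{11}$$
By (8) and (9), the first term has conditional expectation at most $\frac{17}8\sigma_{t-1}w(x_\star)$. By (10) at $x_\star$, this is at most $17\,\mathbb E_tG$. Therefore $\mathbb E_t\Delta(X_t)\le18\,\mathbb E_tG$, which proves (5). ∎

## B Concentration near a deterministic matrix (proof of Proposition 5)

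The upper bounds come from the method of mixtures, as in Abbasi-Yadkori et al. (2011).

**Lemma 8** (Upper bounds).

*(a) Let $u_1,\dots,u_p\in\mathbb R^d$ be deterministic and let $r>0$. With probability at least $1-e^{-r}$, every $t\ge0$ with $\max_i\|u_i\|_{V_t}\le1$ satisfies*
$$\frac1m\sum_{j=1}^m\max_{i\in[p]}\langle u_i,S_t^j\rangle^2\le2\log(2p^2)+\frac{4r}m.$$

*(b) With probability at least $1-e^{-2\ell}$, $\|S_{t-1}^{J_t}\|_{V_{t-1}^{-1}}\le4\sqrt\Lambda$ for all $t\in[n]$.*

*Proof.* The vector $\xi_t$ is independent of $\mathcal F_{t-1}$ and $X_t$ jointly, and the $S_0^j$ are independent $\mathcal N(0,V_0)$ vectors. So, for deterministic $v^1,\dots,v^m\in\mathbb R^d$,
$$\prod_{j=1}^m\exp\Big(\langle v^j,S_t^j\rangle-\tfrac12\|v^j\|_{V_t}^2\Big)\tag{12}$$
is a martingale with mean one. The same is true of any mixture of these processes.

(a) Mix over independent $v^j$, each a standard normal multiple of a uniformly chosen $u_i$. The resulting martingale is
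$$\prod_{j=1}^m\frac1p\sum_{i=1}^p\frac1{\sqrt{1+\|u_i\|_{V_t}^2}}\exp\left(\frac{\langle u_i,S_t^j\rangle^2}{2(1+\|u_i\|_{V_t}^2)}\right).$$
When $\max_i\|u_i\|_{V_t}\le1$, it is at least $(\sqrt2\,p)^{-m}\exp\big(\frac14\sum_j\max_i\langle u_i,S_t^j\rangle^2\big)$. Ville's inequality gives the claim.

(b) Fix $j$. In (12), mix over $v^j\sim\mathcal N(0,\lambda^{-1}I)$ and set the other vectors to zero. This gives
$$\mathbb E\left[\Big(\frac{\lambda^d}{\det(\lambda I+V_{t-1})}\Big)^{1/2}\exp\Big(\tfrac12\|S_{t-1}^j\|_{(\lambda I+V_{t-1})^{-1}}^2\Big)\right]=1.$$
For $t\le n$ we have $\lambda I+V_{t-1}\preceq2V_{t-1}\preceq2\lambda nI$. Hence
$$\mathbb E\exp\big(\|S_{t-1}^j\|_{V_{t-1}^{-1}}^2/4\big)\le(2n)^{d/2}\le e^{\Lambda/2}.$$
The same bound holds with $J_t$ in place of $j$, since $J_t$ is independent of $\mathcal F_{t-1}$. By Markov's inequality and a union bound, the failure probability is at most $ne^{-7\Lambda/2}\le e^{-2\ell}$. ∎

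For the lower bound, we add independent Gaussian noise until the accumulated variance reaches a fixed level $\tau$.

**Lemma 9** (Lower bound). *Fix $u\in\mathbb R^d$ and $\tau,r>0$. With probability at least $1-e^{-r}$, every $t\ge0$ with $\|u\|_{V_t}^2\le\tau$ satisfies*
$$\frac1m\sum_{j=1}^m\langle u,S_t^j\rangle_+\ge\frac{\sqrt\tau-\sqrt{\tau-\|u\|_{V_t}^2}}{\sqrt{2\pi}}-\sqrt{\frac{2\tau r}m}.$$

*Proof.* Let $M_t=(\langle u,S_t^j\rangle)_{j=1}^m$, $v_t=\|u\|_{V_t}^2$ and $f(y)=\frac1m\sum_j(y_j)_+$. The function $f$ is subadditive and $m^{-1/2}$-Lipschitz. For $Z\sim\mathcal N(0,I_m)$ and $c\ge0$, we have $\mathbb Ef(cZ)=c/\sqrt{2\pi}$. Fix $\alpha>0$ and define
$$\phi(y,v)=\mathbb E\exp\big(-\alpha f(y+\sqrt{\tau-v}\,Z)\big)\quad\text{for }v\le\tau,\qquad\phi(y,v)=0\quad\text{for }v>\tau.$$

For every $b\in\mathbb R$, we have $\mathbb E\phi(y+bZ,v+b^2)\le\phi(y,v)$. Indeed, the two sides are equal if $v+b^2\le\tau$, and otherwise the left side is zero. Now $M_t=M_{t-1}+\langle u,X_t\rangle\xi_t$, $v_t=v_{t-1}+\langle u,X_t\rangle^2$ and $M_0\sim\mathcal N(0,v_0I_m)$. So $\phi(M_t,v_t)$ is a nonnegative supermartingale whose initial mean is at most $\phi(0,0)$.

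Gaussian concentration (Boucheron et al., 2013, Theorem 5.5) states that $\mathbb Ee^{F(Z)-\mathbb EF(Z)}\le e^{c^2/2}$ for every $c$-Lipschitz function $F$. It yields
$$\phi(0,0)\le\exp\Big(-\alpha\sqrt{\frac\tau{2\pi}}+\frac{\alpha^2\tau}{2m}\Big).$$
When $v_t\le\tau$, subadditivity and Jensen's inequality give
$$\phi(M_t,v_t)\ge\exp\Big(-\alpha f(M_t)-\alpha\sqrt{\frac{\tau-v_t}{2\pi}}\Big).$$
By Ville's inequality, with probability at least $1-e^{-r}$, all such $t$ satisfy
$$f(M_t)\ge\frac{\sqrt\tau-\sqrt{\tau-v_t}}{\sqrt{2\pi}}-\frac{\alpha\tau}{2m}-\frac r\alpha.$$
Choose $\alpha=\sqrt{2mr/\tau}$. ∎

*Proof of Proposition 5.* Let $\varepsilon=1/400$. By the volumetric covering bound, the ellipsoid $\{u:\|u\|_H\le\sqrt A\}$ has an $(\varepsilon/\sqrt A)$-net $\mathcal P$ in the norm $\|\cdot\|_H$ with $|\mathcal P|\le(1+800A)^d$. Put $r'=r+\log|\mathcal P|$, so that $r'\le m/800$.

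For each $u'\in\mathcal P$, apply Lemma 8(a) to the single vector $u'/(1+\varepsilon)$, and apply Lemma 9 to $u'$ with $\tau=(1+\varepsilon)^2$. In both cases use $r'$ in place of $r$. All these conclusions hold together with probability at least $1-2e^{-r}$.

On this event, fix $t$ with $A^{-1}H\preceq V_t\preceq AH$ and $u$ with $\|u\|_{V_t}=1$. Then $\|u\|_H\le\sqrt A$, so some $u'\in\mathcal P$ satisfies $\|u-u'\|_{V_t}\le\varepsilon$. It follows that $0\le\tau-\|u'\|_{V_t}^2\le4\varepsilon=1/100$. The two lemmas give
$$\frac1m\sum_j\langle u',S_t^j\rangle^2\le(1+\varepsilon)^2\Big(2\log2+\frac1{200}\Big)\le1.2^2,$$
$$\frac1m\sum_j\langle u',S_t^j\rangle_+\ge\frac{0.9}{\sqrt{2\pi}}-\frac{1+\varepsilon}{20}\ge0.3.$$

Let $b$ be the maximum of $(\frac1m\sum_j\langle u,S_t^j\rangle^2)^{1/2}$ over $\|u\|_{V_t}=1$. The triangle inequality gives $b\le1.2+\varepsilon b$, so $b\le2$. Consequently,
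$$\frac1m\sum_j\langle u,S_t^j\rangle_+\ge0.3-\varepsilon b\ge\frac14.$$
By homogeneity, (3) holds.

For the estimator, apply Lemma 1(a) with $U_0=H/A$, at a further cost of $e^{-r}$ in probability. At the times under consideration, $U_t\preceq2V_t\preceq2A^2U_0$. Hence
$$\Big\|\sum_{s\le t}X_s\eta_s\Big\|_{V_t^{-1}}^2\le4r+2d\log(2A^2).$$
It remains to note that $\hat\theta_t-\theta_\star=V_t^{-1}(\sum_{s\le t}X_s\eta_s-\lambda\theta_\star)$ and $\lambda\|\theta_\star\|_{V_t^{-1}}\le\sqrt\lambda$. ∎

## C Confinement of the design matrix (proof of Lemma 6)

We use $\Lambda>2d\ge2$ to absorb numerical constants into powers of $\Lambda$. Round $1$ is confined by (6), because $\|u\|_{V_0}^2\le N_1(u)^2\le2\|u\|_{V_0}^2$. Now let $t$ satisfy the hypotheses of the lemma.

**Step 1: no action is left much more uncertain than its gap.** Define
$$O_s=\sup_{x\in\mathcal X}\{w_s(x)-g(x)\}.$$
This sequence is nonincreasing, and $O_s\ge w_s(x_\star)\ge0$. For $s\le t$, combine (4) with $\sigma\le\sigma_{s-1}\le\Lambda\sigma$ and $1+\Gamma_s\le3\sqrt\Lambda$. This gives $\sigma O_s/8\le3\sigma\Lambda^{3/2}\sqrt{q_s}$. Therefore
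$$tO_t^2\le\sum_{s\le t}O_s^2\le576\Lambda^3\sum_{s\le t}q_s\le4608\Lambda^4\le\Lambda^{17}.\tag{13}$$
For every $x\in\mathcal X$, it follows that
$$\|x\|_{V_t^{-1}}^2\le w_t(x)^2\le(g(x)+O_t)^2\le\Lambda^{18}\big(1/t+g(x)^2\big).$$
Since $\langle x,u\rangle^2\le\|x\|_{V_t^{-1}}^2\|u\|_{V_t}^2$ and $\lambda\|u\|^2\le\|u\|_{V_t}^2$, we obtain
$$N_t(u)^2\le\Lambda^{19}\|u\|_{V_t}^2.\tag{14}$$

**Step 2: the squared gaps of the played actions have a small sum.** For $s\le t$, the hypotheses give
$$\|\theta_s-\theta_\star\|_{V_{s-1}}\le\sigma_{s-1}\big(1/8+4\sqrt\Lambda\big)\le5\sigma\Lambda^{3/2}.$$
By (11) and $w_s(x_\star)\le O_s$, we have $g(X_s)\le40\Lambda^{3/2}(O_s+w_s(X_s))$. Then (2) and (13) yield
$$\sum_{s\le t}g(X_s)^2\le3200\Lambda^3\big(4608\Lambda^4+2\Lambda\big)\le2^{24}\Lambda^7\le\Lambda^{31}.$$
Consequently,
$$\|u\|_{V_t}^2\le\lambda\|u\|^2+\Big(\sum_{s\le t}\big(1/t+g(X_s)^2\big)\Big)\sup_{x\in\mathcal X}\frac{\langle x,u\rangle^2}{1/t+g(x)^2}\le\Lambda^{32}N_t(u)^2.\tag{15}$$

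**Step 3: passing to $H_k$.** Let $k=\lfloor\log_2(t+1)\rfloor$. Then $t/2\le2^k\le2t$, and so $\frac12N_t(u)^2\le N_{2^k}(u)^2\le2N_t(u)^2$. By (6), (14) and (15),
$$H_k\preceq2\Lambda^{19}V_t\qquad\text{and}\qquad V_t\preceq2d\Lambda^{32}H_k.$$
Both factors are at most $\Lambda^{33}$, so round $t+1$ is confined. ∎

## D A sparse representation of the inverse design matrix (proof of Proposition 7)

Let $\mathcal U$ be a set of $K$ unit vectors as in Section 2, and put $\mathcal A=\mathcal U\cup\{e_1,\dots,e_d\}$. Let $\mathcal C$ be the cone of matrices $\sum_{a\in\mathcal A}c_aaa^\top$ with all $c_a\ge0$. Set $h=\lceil300d\log(2d)\rceil$. A *list* is an element $\mathbf a=(a_1,\dots,a_h)$ of $(\mathcal A\cup\{0\})^h$. For positive definite $W$, define
$$T_W(\mathbf a)=\frac dh\sum_{i:\,a_i\ne0}\frac{a_ia_i^\top}{\|a_i\|_{W^{-1}}^2},\qquad B_W(\mathbf a)=I-W^{-1/2}T_W(\mathbf a)W^{-1/2}.$$
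These matrices are determined by $W$ and the list alone. The random lists below are auxiliary to the bandit process, and $\mathbb E'$ denotes expectation over them only.

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). It states that if $Z_i$ are independent, centred, symmetric $d\times d$ matrices with $\|Z_i\|\le b$ and $\|\sum_i\mathbb EZ_i^2\|\le v$, then
$$\mathbb E\Big\|\sum_iZ_i\Big\|\le\sqrt{2v\log(2d)}+\frac b3\log(2d).$$

**Lemma 10** (Leverage score sampling). *Let $W$ be positive definite and let $V\in\mathcal C$ satisfy $V\preceq W$. There is a random list $\mathbf a$ with*
$$\mathbb E'T_W(\mathbf a)=V\qquad\text{and}\qquad\mathbb E'\big\|W^{-1/2}(T_W(\mathbf a)-V)W^{-1/2}\big\|\le\frac1{10}.$$

*Proof.* Write $V=\sum_ac_aaa^\top$. Draw the entries independently, choosing $a\in\mathcal A$ with probability $c_a\|a\|_{W^{-1}}^2/d$. These probabilities sum to $\operatorname{tr}(W^{-1}V)/d\le1$, and we give the remaining mass to $0$. Then $\mathbb E'T_W(\mathbf a)=V$.

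Let $P_i=d\,W^{-1/2}a_ia_i^\top W^{-1/2}/\|a_i\|_{W^{-1}}^2$, with $P_i=0$ if $a_i=0$. We have $0\preceq P_i\preceq dI$, $P_i^2=dP_i$ and $\mathbb E'P_i\preceq I$. So the Bernstein inequality applies to $Z_i=(P_i-\mathbb E'P_i)/h$ with $b=v=d/h$. It gives the bound $\sqrt{2/300}+1/900<1/10$. ∎

Let $\mathcal W$ be the deterministic family of positive definite matrices of the form
$$\frac{10d\lambda}{9h}\sum_{i=1}^h2^{b_i}a_ia_i^\top,\qquad a_i\in\mathcal A\cup\{0\},\quad b_i\in\{0,\dots,\lceil\log_2n\rceil\}.$$

**Lemma 11** (A small family of approximations). *If $V\in\mathcal C$ and $\lambda I\preceq V\preceq\lambda nI$, then some $W\in\mathcal W$ satisfies $V\preceq W\preceq\frac52V$.*

*Proof.* Lemma 10 with $W=V$ provides a list with $\frac9{10}V\preceq T_V(\mathbf a)\preceq\frac{11}{10}V$. For $a_i\neq0$, the weight $\|a_i\|_{V^{-1}}^{-2}$ lies in $[\lambda,\lambda n]$. Round it up to the nearest number of the form $\lambda2^{b_i}$, which multiplies it by a factor in $[1,2]$. Then multiply the whole matrix by $10/9$. The result belongs to $\mathcal W$ and lies between $V$ and $\frac{22}9V$. ∎

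*Proof of Proposition 7.* For $W\in\mathcal W$ and $t\in[n]$, define a seminorm on $d\times d$ matrices by
$$\Psi_{t,W}(M)^2=\frac1m\sum_{j=1}^m\max_{a\in\mathcal U}\frac{\langle W^{-1/2}MW^{-1/2}a,\,S_{t-1}^j\rangle^2}{\|a\|_{W^{-1}}^2}.$$

**Step 1: a union bound over products.** Let $L=h\log(2\ell(K+d+1))+\log2$. Since $\lceil\log_2n\rceil+1\le2\ell$, both $|\mathcal W|$ and the number of lists are at most $e^L/2$.

Fix $p\ge0$, $W\in\mathcal W$ and lists $\mathbf a^1,\dots,\mathbf a^p$. Let
$$M=B_W(\mathbf a^1)\cdots B_W(\mathbf a^p),$$
with $M=I$ when $p=0$. If $M\ne0$, consider the $K$ deterministic vectors
$$u_a=\frac{W^{-1/2}MW^{-1/2}a}{2\|M\|\,\|a\|_{W^{-1}}},\qquad a\in\mathcal U.$$
They satisfy $\|u_a\|_W\le1/2$, so $\|u_a\|_{V_{t-1}}\le1$ whenever $V_{t-1}\preceq4W$. Apply Lemma 8(a) to these vectors, with $r+(p+1)L$ in place of $r$. Over all choices of $p$, $W$ and the lists, the failure probabilities sum to at most
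$$\sum_{p\ge0}(e^L/2)^{p+1}e^{-r-(p+1)L}=e^{-r}.$$
Outside this failure event, all such choices and all $t$ with $V_{t-1}\preceq4W$ satisfy
$$\Psi_{t,W}(M)\le2\|M\|\sqrt{2\log(2K^2)+4(r+(p+1)L)/m}.$$
This is also true, trivially, when $M=0$.

To simplify the bound, note that $m\ge d\log\Lambda$, $\log(2d)\le\log\Lambda$ and $\log(2\ell)\le2\log\Lambda$. Hence
$$\frac{h\log(2\ell)}m\le C\log(2d),\qquad\frac{h\log(K+d+1)}m\le C\log(2dK).$$
Also $r/m\le3$ by (7). We conclude that
$$\Psi_{t,W}(M)\le C\|M\|\sqrt{(p+1)\log(2dK)}.\tag{16}$$
For the rest of the proof, fix an outcome outside the failure event and a good round $t\in[n]$. Write $V=V_{t-1}$ and $S^j=S_{t-1}^j$.

**Step 2: rounding the actions.** Let $\nu=1/(4\sqrt d)\le1/4$. Obtain $X_s'$ from $X_s$ by keeping its length and replacing its direction by a nearest point of $\mathcal U$, with $X_s'=0$ if $X_s=0$. Put
$$V'=\lambda I+\sum_{s<t}X_s'X_s'^\top.$$
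Then $V'\in\mathcal C$, both $V$ and $V'$ lie between $\lambda I$ and $\lambda nI$, and $\|V'-V\|\le2n/(8n\sqrt d)=\nu$. Since $V\succeq I$, the matrix $E=V^{-1/2}V'V^{-1/2}$ satisfies
$$\|E-I\|\le\nu,\qquad\|E^{-1}\|\le4/3,\qquad\|E^{-1}-I\|\le4\nu/3.\tag{17}$$
By Lemma 11, choose $W\in\mathcal W$ with $V'\preceq W\preceq\frac52V'$. Then $V\preceq\frac43V'\preceq4W$, so (16) is available for this $W$.

**Step 3: expanding the inverse.** Let $B=I-W^{-1/2}V'W^{-1/2}$. Then $\|B\|\le3/5$, and
$$V'^{-1}=W^{-1/2}M_\star W^{-1/2},\qquad\text{where }M_\star=\sum_{p\ge0}B^p.$$
Let $\mathbf a^1,\mathbf a^2,\dots$ be independent lists given by Lemma 10 for the pair $(V',W)$. They satisfy
$$\mathbb E'B_W(\mathbf a^i)=B,\qquad\mathbb E'\|B_W(\mathbf a^i)\|\le\frac35+\frac1{10}=\frac7{10}.$$
By independence, the product $M_p=B_W(\mathbf a^1)\cdots B_W(\mathbf a^p)$ satisfies $\mathbb E'M_p=B^p$ and $\mathbb E'\|M_p\|\le(7/10)^p$.

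The law of the lists depends on the fixed outcome, but (16) holds for every value they can take. As $\Psi_{t,W}$ is a seminorm on a finite-dimensional space,
$$\Psi_{t,W}(M_\star)\le\sum_{p\ge0}\mathbb E'\Psi_{t,W}(M_p)\le C\sqrt{\log(2dK)}\sum_{p\ge0}\Big(\frac7{10}\Big)^p\sqrt{p+1}\le C\sqrt{\log(2dK)}.\tag{18}$$

**Step 4: undoing the rounding.** Let $x$ be a nonzero action rescaled to unit length, and let $a\in\mathcal U$ be a nearest point to it. Since $w_t(x)\ge(\lambda n)^{-1/2}$,
$$\|a-x\|_{V^{-1}}\le\frac1{8n\sqrt{d\lambda}}\le\nu\,w_t(x).$$
By (17),
$$\|V'^{-1}a-V^{-1}x\|_V=\big\|E^{-1}V^{-1/2}(a-x)+(E^{-1}-I)V^{-1/2}x\big\|\le3\nu\,w_t(x),$$
$$\|a\|_{W^{-1}}\le\|a\|_{V'^{-1}}\le\sqrt{4/3}\,(1+\nu)\,w_t(x)\le2w_t(x).$$
Therefore, for each $j$,
$$\frac{|\langle V^{-1}x,S^j\rangle|}{w_t(x)}\le2\,\frac{|\langle V'^{-1}a,S^j\rangle|}{\|a\|_{W^{-1}}}+3\nu\|S^j\|_{V^{-1}}.$$
The left side is unchanged by rescaling $x$. Take the supremum over actions and then the root mean square over $j$. Since the round is good, Lemma 4 gives
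$$\Gamma_t\le2\Psi_{t,W}(M_\star)+6\nu\sqrt d=2\Psi_{t,W}(M_\star)+\tfrac32.$$
The proposition now follows from (18). ∎

## E Lower bound on ensemble size (proof of Theorem 3)

Let $Z^j(i)$ be the first coordinate of the accumulator $S^j$ after $e_1$ has been played $i$ times. Playing $0$ does not change the accumulators, and each action is chosen before that round's perturbations are drawn. So the perturbation vectors attached to successive plays of $e_1$ are independent standard normals; if the plays stop, extend the sequence by independent draws. Thus $Z^1,\dots,Z^m$ are independent Gaussian random walks, with $Z^j(i)\sim\mathcal N(0,\lambda+i)$.

At any time $t$ at which $e_1$ has been played exactly $i$ times, model $j$ assigns it the value
$$\frac{i\,n^{-1/4}+\sigma_tZ^j(i)}{\lambda+i}.$$
Let $\mathcal S$ be the event that some $i\le\sqrt n$ satisfies $Z^j(i)<-\sqrt i$ for every $j$. For such an $i$, all these values are negative, because $i\,n^{-1/4}\le\sqrt i$ and $\sigma_t\ge1$. On $\mathcal S$, the action $e_1$ is therefore played at most $\sqrt n$ times, and
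$$R_n\ge(n-\sqrt n)\,n^{-1/4}\ge n^{3/4}/2.$$

It remains to bound $\mathbb P(\mathcal S)$ from below. For $0\le k\le k_0$, let $n_k=\lceil\lambda\rceil(4m)^k\le\sqrt n$ and $v_k=\lambda+n_k$. For $k\in[k_0]$ we have $v_{k-1}\le2n_{k-1}\le v_k/(2m)$. Define
$$F_k=\{Z^j(n_k)-Z^j(n_{k-1})<-2\sqrt{v_k}\text{ for all }j\},\qquad G_k=\{Z^j(n_{k-1})\le\sqrt{v_k}\text{ for all }j\}.$$
Then $F_k\cap G_k\subset\mathcal S$.

Each increment in $F_k$ has variance at least $v_k/2$. Writing $\Phi$ for the standard normal distribution function, we get $\mathbb P(F_k)\ge\Phi(-2\sqrt2)^m\ge e^{-7m}$. By Chebyshev's inequality and a union bound, $\mathbb P(G_k)\ge1-mv_{k-1}/v_k\ge1/2$.

The events $F_k$ are independent, and $G_k$ is independent of $(F_k,\dots,F_{k_0})$. Partitioning according to the last $k$ for which $F_k$ occurs, we obtain
$$\mathbb P(\mathcal S)\ge\frac12\,\mathbb P\Big(\bigcup_{k=1}^{k_0}F_k\Big)\ge\frac12\big(1-\exp(-k_0e^{-7m})\big).$$
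This proves the theorem. ∎
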